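\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypq}{Hypotheses (q)}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fe}{\mathfrak e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp amplitude bounds for nearly optimal controls of a population dynamics model with hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Timoshin and Chen proved existence and relaxation theorems for a vegetation--prey--predator system with hysteresis whose controls are bounded by a constant $m$. We determine how much this bound costs. We consider smooth data, nonnegative controls and a cost linear in the control. We assume that the control is most efficient at the upper hysteresis threshold, with nonzero slope there, and that a quadratic growth condition holds at a regular reference trajectory lying strictly between the thresholds. Without the bound, even the convexified problem then has no optimal solution. With it, the optimal value exceeds the unrestricted infimum by a quantity of exact order $m^{-2/7}$, $m^{-1/2}\log m$ and $m^{-1/2}$ in space dimensions one, two and three. For every model in the class, the assumptions hold on short time intervals with suitable quadratic tracking costs. An example with constant data is also given.
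\end{abstract}

{\small\noindent\textbf{Keywords}: optimal control; hysteresis; biological diffusion models; concentration; scaling laws.

\noindent\textbf{Mathematics Subject Classification}: 49J20, 49J45, 35K85, 47J40.}

\section{Introduction}

Let $T>0$, let $\Omega\subset\mathbb R^N$, $N\le3$, be a smooth bounded domain, and put $Q(t)=(0,t)\times\Omega$, $Q=Q(T)$. For $m\in(0,\infty]$ we study the problem
\[
J(y,u):=\iint_Q\big(u+q_0(t,x,y)\big)\,dx\,dt\to\inf, \tag{$P_m$}
\]
where the state $y=(\sigma,v,w)$ and the control $u$ satisfy
\begin{gather}
\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma+\partial I_{v,w}(\sigma)\ni F(\sigma,v,w)\,u\quad\text{in }Q,\label{s1}\\
v_t-\Delta v=h(\sigma,v,w),\qquad w_t-\Delta w=g(\sigma,v,w)\quad\text{in }Q,\label{s2}\\
y(0)=(\sigma_0,v_0,w_0)\quad\text{in }\Omega,\qquad \partial y/\partial n=0\quad\text{on }(0,T)\times\partial\Omega,\label{s3}\\
u\in U_m\quad\text{in }Q.\label{s4}
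\end{gather}
Here $I_{v,w}$ is the indicator function of $[f_*(v,w),f^*(v,w)]$. The set $U_m\subset\mathbb R$ is closed, and its convex hull is $[0,m]$, or $[0,\infty)$ if $m=\infty$. Examples are $U_m=\{0,m\}$ and $U_\infty=\{0,1,2,\dots\}$. We write $V_m$ for the infimum in $(P_m)$, and $(RP_m)$ for the problem with $U_m$ replaced by its convex hull.

The unknowns $\sigma,v,w$ are the densities of vegetation, prey and predators, and \eqref{s1} is a diffusive version of the generalized stop operator \cite{Vis}. The model is due to Aiki and Minchev \cite{AM}, and controlled versions were studied in \cite{TA1,TA2}. For general nonconvex costs and state-dependent constraints, Timoshin and Chen \cite{TC} showed that the convexified problem has an optimal solution and that its value is the infimum of the original problem. Their Hypothesis (U3), $|u|\le m$, supplies the compactness on which the proofs rest.

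Our aim is to find out how far this hypothesis can be dispensed with. Hysteresis keeps $\sigma$ between the thresholds whatever the control, so one might hope that the bound becomes irrelevant once $m$ is large. We treat the case in which $F$ is largest at the upper threshold, as happens for the per capita control $Fu=\sigma u$. Under the smoothness and nondegeneracy Hypotheses (H) and (q) of Section 2, we prove that $(RP_\infty)$ has no optimal solution and that
\begin{equation}\label{rate}
V_m-V_\infty\asymp\eps_N(m):=\begin{cases}m^{-2/7},&N=1,\\ m^{-1/2}\log m,&N=2,\\ m^{-1/2},&N=3,\end{cases}\qquad m\ge2.
\end{equation}
The sign $\asymp$ means that the ratio of the two sides lies between positive constants. The lower bound makes no assumption on the shape of the control.

The exponents have the following heuristic explanation. It pays to supply vegetation in short bursts, inside which $\sigma$ is near $f^*$, and to let diffusion spread it. Bursts of radius $\rho$ and duration $\rho^2$ must number about $\rho^{-N}$. For $N=1,2,3$ they cause a mean square fluctuation of order $\rho^{4/3}$, $\rho^2|\log\rho|$, $\rho^2$. A control bounded by $m$ wastes about $m^{-1/2}$, $m^{-1}\log m$, $m^{-1}\rho$ per burst. Optimizing in $\rho$ gives \eqref{rate}. The main work is to show that no other strategy does better.

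Section 2 contains the hypotheses, the main results and an example. Section 3 reduces the system to an equation for the distance to the upper threshold. The lower and upper estimates are obtained in Sections 4 and 5, and Section 6 completes the proofs.

We close with related work. Costs of linear growth lead to measure-valued controls in harvesting problems \cite{BCS,CG}. The closest result we know is that of Kr\"omer, Kru\v z\'ik and Zappale \cite{KKZ}, who relax static functionals in which a concentrating variable is multiplied by a function of the state. Mazari \cite{Maz} uses fine oscillations to prove the bang-bang property for bilinear parabolic problems with a fixed bound. The macroscopic effect of many small sets goes back to \cite{CM}, and matching a construction with an ansatz-free lower bound is the approach of \cite{KM}. We know of no earlier estimate of the kind \eqref{rate}, with or without hysteresis.

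\section{Notation, hypotheses on the data, and main results}

Let $W_s(t)$ be the space of functions $f$ with $f,f_t,\nabla f,D^2f\in L^s(Q(t))$, and let $W_s=W_s(T)$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$ and $\one_A$ for the characteristic function of a set $A$. Positive constants $c,C$ may depend on the data and on the objects in Hypotheses (q), but never on $m$ or on the control.

\begin{hypH}\
\begin{itemize}
\item[\textup{(H1)}] $\kappa>0$. The functions $\lambda,f_*,f^*,F,h,g$ are of class $C^3$ with bounded derivatives of orders one to three, $F,h,g$ are bounded, and $0\le f_*\le f^*\le1$.
\item[\textup{(H2)}] There is $c_0>0$ such that, whenever $f_*(v,w)\le\sigma\le f^*(v,w)$,
\[
F(\sigma,v,w)\ge c_0,\qquad F(f^*(v,w),v,w)-F(\sigma,v,w)\ge c_0\,(f^*(v,w)-\sigma).
\]
\item[\textup{(H3)}] $\sigma_0,v_0,w_0\in C^3(\overline\Omega)$ have zero normal derivative, and $f_*(v_0,w_0)<\sigma_0<f^*(v_0,w_0)$ on $\overline\Omega$.
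\end{itemize}
\end{hypH}

For smooth models whose densities are bounded a priori, the boundedness in (H1) is achieved by a cut-off.

\begin{definition}
A \emph{solution} is a pair $(y,u)\in W_2^3\times L^2(Q)$ with $u\ge0$ that satisfies \eqref{s1}--\eqref{s3} almost everywhere.
\end{definition}

We introduce the net supply of vegetation and its lowest unit price:
\[
r=r(y):=\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma,\qquad p(v,w):=1/F(f^*(v,w),v,w).
\]

\begin{definition}
A \emph{reference trajectory} is a triple $\bar y\in W_2^3$, continuous on $\overline Q$ and satisfying \eqref{s2}, \eqref{s3}, such that
\begin{itemize}
\item[(i)] $f_*(\bar v,\bar w)<\bar\sigma<f^*(\bar v,\bar w)$ on $\overline Q$;
\item[(ii)] $\bar r:=r(\bar y)$ is nonnegative, bounded, and Lipschitz in $x$ uniformly in $t$;
\item[(iii)] $\bar r=0$ for $t>T_1$, for some $T_1\in(0,T)$, and $\bar r\ge c>0$ on some open cylinder $Q_0\Subset Q$.
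\end{itemize}
\end{definition}

\begin{hypq}\
\begin{itemize}
\item[\textup{(q1)}] $q_0$ is a Carath\'eodory function, and $\sup_{|y|\le M}|q_0(\cdot,y)|\in L^1(Q)$ for every $M$.
\item[\textup{(q2)}] There are a reference trajectory $\bar y$ and a measurable $\theta:[0,T]\to[0,1]$, equal to $1$ on $[0,T_1]$, such that
\[
\cJ(y):=\iint_Q\big(\theta\,p(v,w)\,r\,\one_{\{\sigma>f_*(v,w)\}}+q_0(t,x,y)\big)
\]
satisfies $\cJ(y)-\cJ(\bar y)\asymp\|\sigma-\bar\sigma\|_2^2$ for all solutions $(y,u)$.
\end{itemize}
\end{hypq}

The functional $\cJ$ is a Lagrangian for the problem in which all supply is bought at the lowest price, with $(1-\theta)p$ as the multiplier of the constraint $r\ge0$. Thus (q2) is a quadratic growth condition.

\begin{theorem}\label{main}
Assume \textup{(H)} and \textup{(q)}. Then $(P_\infty)$ and $(RP_\infty)$ have the same infimum $V_\infty=\cJ(\bar y)$, and neither attains it. For $2\le m<\infty$,
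\[
c\,\eps_N(m)\le V_m-V_\infty\le C\,\eps_N(m).
\]
Consequently, as $\eps\to0$, the least value of $\|u\|_\infty$ among solutions with $J\le V_\infty+\eps$ is of exact order
\[
\eps^{-7/2}\quad(N=1),\qquad \eps^{-2}\log^2(1/\eps)\quad(N=2),\qquad \eps^{-2}\quad(N=3).
\]
\end{theorem}

\begin{theorem}\label{costs}
Assume \textup{(H)}. Reference trajectories exist if $T$ is small enough. For any $T$ and any reference trajectory $\bar y$, there are $a\in L^\infty(Q)$ and $K_0>0$ such that \textup{(q)} holds for
\[
q_0=K(\sigma-\sigma_d)^2,\qquad \sigma_d=\bar\sigma+\frac a{2K},\qquad K\ge K_0.
\]
\end{theorem}

\noindent\textbf{Example.} Let $T=2$, $f_*=\frac18$, $f^*=1$, $F=\sigma$ for $\frac18\le\sigma\le1$, $\lambda(v)=-v/8$, $\sigma_0=\frac12$, $v_0=1$, and $h=1$ for $1\le v\le3$. The remaining data are arbitrary subject to (H). Then $v=1+t$, and the problem reads
\[
\iint_Q\big(u+8(\sigma-\tfrac12)^2\big)\to\inf,\qquad \sigma_t-\kappa\Delta\sigma+\partial I_{[1/8,1]}(\sigma)\ni\sigma u-\tfrac18 .
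\]
By comparison $\sigma\ge\frac12-\frac t8>f_*$. Take $T_1=1$, $\bar\sigma=\frac12-\frac18(t-1)^+$ and $\theta=1-((t-1)^+)^2$. An integration by parts gives $\cJ(y)=|\Omega|/6+8\|\sigma-\bar\sigma\|_2^2$. Hence $V_m-|\Omega|/6\asymp\eps_N(m)$.

\medskip
A dilation of $x$ multiplies $J$ by a constant and changes the three diffusivities to $1,\kappa^{-1},\kappa^{-1}$. From now on we use these variables and put $\cL=\partial_t-\Delta$. Let $e^{t\Delta}$ be the Neumann heat semigroup and let $\cG f(t)=\int_0^te^{(t-s)\Delta}f(s)\,ds$.

We use the $L^s$ and Schauder estimates for the Neumann heat equation and two embeddings \cite{LSU}. First, $W_3\subset C(\overline Q)$ compactly. Second, for $s>N+2$ the elements of $W_s$ have continuous gradient and are Lipschitz for the parabolic distance $|x|+|t|^{1/2}$. The kernel $\Gamma_\Omega$ of $e^{t\Delta}$ satisfies \cite{GS}
\begin{equation}\label{gauss}
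c\,t^{-N/2}e^{-C|x-x'|^2/t}\le\Gamma_\Omega(t,x,x')\le C\,t^{-N/2}e^{-c|x-x'|^2/t},\qquad0<t\le T.
\end{equation}
By H\"older's inequality, $\|\cG f\|_\infty\le C\|f\|_3$ and
\begin{equation}\label{short}
\Big|\int_{t-\tau}^te^{(t-s)\Delta}f(s)\,ds\Big|\le C\tau^{1/2}\|f\|_5 .
\end{equation}
The same estimates hold for the heat kernel $\Gamma$ of $\mathbb R^N$.

\section{Properties of solutions of the control system}

For a given bounded $\sigma$, equations \eqref{s2} with their initial and boundary conditions have a unique solution. Maximal regularity and Gronwall's lemma give, for $2\le s<\infty$,
\begin{equation}\label{vw}
\|(v,w)\|_{W_s}\le C_s,\qquad\|(v_1-v_2,w_1-w_2)\|_{W_s(t)}\le C_s\|\sigma_1-\sigma_2\|_{L^s(Q(t))}.
\end{equation}
The next lemma is essentially contained in \cite{AM,TC}. We include a proof because the energy estimates in \cite{TC} are derived for small $\kappa$.

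\begin{lemma}\label{wp}
Each bounded $u\ge0$ determines a unique solution. Its state lies in $W_s^3$ for all $s<\infty$, and its restriction to $Q(t)$ depends only on $u|_{Q(t)}$. Under \textup{(q1)}, $V_m=\min(RP_m)$ for $m<\infty$.
\end{lemma}

\begin{proof}
Given $\tilde\sigma\in L^\infty(Q)$, solve \eqref{s2} with $\tilde\sigma$ in place of $\sigma$. Put $\alpha=f_*(v,w)$, $\beta=f^*(v,w)$ and $k=(\lambda(v))_t+F(\tilde\sigma,v,w)u$. To solve $\cL\sigma+\partial I_{[\alpha,\beta]}(\sigma)\ni k$ we use the bounded penalization of Lewy and Stampacchia,
\[
\cL\sigma=k+(\cL\alpha-k)^+\min\{n(\alpha-\sigma)^+,1\}-(k-\cL\beta)^+\min\{n(\sigma-\beta)^+,1\}.
\]
Its solutions are bounded in every $W_s$ and satisfy $\alpha-1/n\le\sigma\le\beta+1/n$. A subsequence therefore converges uniformly to a solution $\sigma$.

Take two sets of data and let $M$ be the supremum of $|\alpha_1-\alpha_2|+|\beta_1-\beta_2|$ on $Q(t)$. Where $\sigma_1-\sigma_2>M$ we have $\sigma_1>\alpha_1$ and $\sigma_2<\beta_2$, so $\cL(\sigma_1-\sigma_2)\le k_1-k_2$. Hence $|\sigma_1-\sigma_2|\le M+\cG|k_1-k_2|$ on $Q(t)$. If the controls agree on $Q(t)$, then \eqref{vw} gives
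\[
\|\sigma_1-\sigma_2\|_{L^\infty(Q(t))}\le C(1+\|u\|_\infty)\|\tilde\sigma_1-\tilde\sigma_2\|_{L^3(Q(t))}.
\]
So a power of the map $\tilde\sigma\mapsto\sigma$ is a contraction, which proves the first assertions.

The states with $0\le u\le m$ form a bounded subset of $W_3^3$. By compactness and uniqueness, the state depends continuously in $C(\overline Q)^3$ on such $u$ in the weak-star topology. Thus $J$ is continuous on this compact set of controls, in which the $\{0,m\}$-valued controls are dense.
\end{proof}

Fix a reference trajectory. A bar marks quantities evaluated along it. By \eqref{vw}, $\bar\sigma\in W_s$ for all $s<\infty$. By Schauder's estimates, $\bar v_t,\bar w_t,D^2\bar v,D^2\bar w$ are then bounded. With a solution $(y,u)$ we associate
\[
\phi=f^*(v,w)-\sigma\in[0,1],\qquad z=\bar\phi-\phi,\qquad\mu=\min\{r^+,F(y)u\},
\]
and the two quantities
\[
E=\iint_Q\phi\mu,\qquad D(t)=\iint_{Q(t)}z^2,\quad D=D(T).
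\]
Here $\mu$ is the part of $Fu$ that the hysteresis does not absorb, and $E$ measures the waste caused by supplying it below the upper threshold. Let $\mathcal C$ be the set where $\sigma$ equals one of the thresholds. By \eqref{s1},
\begin{equation}\label{mu}
\mu=r\ \text{ off }\mathcal C,\qquad\mu=Fu\le r\ \text{ on }\{\phi>0\},\qquad\mu=r^+\ \text{ on }\{\sigma>f_*\}.
\end{equation}

\begin{lemma}\label{red}
For every solution, $\phi$ and $z$ satisfy the Neumann condition, $z(0)=0$, and
\begin{equation}\label{eq}
\cL\phi=\gamma-\mu,\qquad\cL z=\mu-\bar r+\eta,
\end{equation}
with functions $\gamma,\eta$ such that $|\gamma+\eta|\le C$. Moreover:
\begin{itemize}
\item[(a)] $D(t)\asymp\|\sigma-\bar\sigma\|^2_{L^2(Q(t))}$ and $\iint_{Q(t)}(\eta^2+|r|\one_{\mathcal C})\le CD(t)$;
\item[(b)] $\|\gamma\|_5+\|\eta\|_5+\|\cG\mu\|_\infty+\|\mu\|_1+\|\nabla\phi\|_2\le C$;
\item[(c)] if $u\le m$ and $m\ge2$, then $\mu+|\nabla\phi|\le Cm$ and $|\gamma|\le Cm^{1/4}$.
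\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma^*=\cL f^*(v,w)-(\lambda(v))_t$ and define $\gamma_*$ likewise with $f_*$. Then \eqref{eq} holds with $\gamma=\gamma^*-(r-\mu)$ and $\eta=\bar\gamma^*-\gamma$, and $\bar\gamma^*,\bar\gamma_*$ are bounded. Almost everywhere on $\mathcal C$ we have $r=\gamma^*$ or $r=\gamma_*$, so
\begin{equation}\label{cont}
|r-\mu|\le|r|\one_{\mathcal C}\le(|\gamma^*|+|\gamma_*|)\one_{\mathcal C}.
\end{equation}

(a) Let $S(t)=\|\sigma-\bar\sigma\|^2_{L^2(Q(t))}$. The gradients of $v,w$ are bounded, so \eqref{vw} and the chain rule give, for each $f\in C^3(\mathbb R^2)$,
\begin{equation}\label{comp}
\|f(v,w)-f(\bar v,\bar w)\|^2_{W_2(t)}\le C_fS(t).
\end{equation}
With $f=f^*$ this yields $D(t)\le CS(t)$. Since the difference vanishes at $t=0$, it also yields $S(t)\le2D(t)+C\int_0^tS$, whence $S(t)\le CD(t)$. On $\mathcal C$ we have $|y-\bar y|\ge c$, so $|\mathcal C\cap Q(t)|\le CS(t)$. By \eqref{comp}, the squared $L^2(Q(t))$ norms of $\gamma^*-\bar\gamma^*$ and $\gamma_*-\bar\gamma_*$ are at most $CS(t)$. Now (a) follows from \eqref{cont}.

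(b) The bounds for $\gamma,\eta$ follow from \eqref{vw} and \eqref{cont}. Next, $0\le\cG\mu=e^{t\Delta}\phi(0)+\cG\gamma-\phi\le C$, and $\|\mu\|_1=\int_\Omega\cG\mu(T)$. Testing the first equation in \eqref{eq} with $\phi$ bounds $\|\nabla\phi\|_2$.

(c) Clearly $\mu\le Cm$, so $\|\phi\|_{W_6}+\|\sigma\|_{W_6}\le Cm$. Both functions are thus parabolically Lipschitz with constant $Cm$. As $0\le\sigma\le1$, the H\"older norm of $\sigma$ with exponent $1/4$ is at most $Cm^{1/4}$. Schauder's estimates for \eqref{s2} give $|\gamma^*|+|\gamma_*|\le Cm^{1/4}$.
\end{proof}

Throughout the rest of the paper, $b:=\frac14\min\bar\phi>0$.

\section{A lower bound for all bounded controls}

\begin{theorem}\label{lower}
Assume \textup{(H)} and fix a reference trajectory. For all large $m$, every solution with $u\le m$ satisfies $E+D\ge c\,\eps_N(m)$.
\end{theorem}

In this section $u\le m$. We use the densities
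\[
\fd=z^2+\eta^2,\qquad\fe=\phi\,(\phi_t^2+|D^2\phi|^2)+|\nabla\phi|^4+m\phi\mu .
\]
Since $z>b$ where $\phi<3b$, Lemma \ref{red} gives
\begin{equation}\label{dd}
\iint_Q\fd\le CD,\qquad(1+|\gamma|)\one_{\{\phi<3b\}}\le C\fd .
\end{equation}
We begin with a parabolic form of Glaeser's inequality \cite{Gl}.

\begin{lemma}\label{gl}
Let $\psi\in W^{2,1}_6(\mathbb R^{1+N})$ be nonnegative and compactly supported, and let $|\cL\psi|\le M$. Then $|\nabla\psi|^2\le CM\psi$, where $C$ depends only on $N$.
\end{lemma}

\begin{proof}
We may assume $M=1$. For $\delta>0$ let $\psi_\delta=\psi+\delta$ and $L=\sup|\nabla\sqrt{\psi_\delta}|<\infty$. Fix $(t,x)$, and put $\tau=\psi_\delta(t,x)$ and $X=\psi_\delta(t-\tau,x+\sqrt{2\tau}Z)$, where $Z$ is a standard Gaussian vector. Duhamel's formula gives
\[
\mathbb EX\le2\tau,\qquad|\nabla\psi(t,x)|\le\tau^{-1/2}\,\mathbb E(|Z|X)+C\sqrt\tau .
\]
The variable $\sqrt X$ has mean at most $\sqrt{2\tau}$ and is a Lipschitz function of $Z$ with constant $L\sqrt{2\tau}$. Hence $\mathbb EX^2\le C(1+L)^4\tau^2$. By H\"older's inequality,
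\[
\mathbb E(|Z|X)\le(\mathbb E|Z|^6)^{1/6}(\mathbb EX)^{2/3}(\mathbb EX^2)^{1/6}\le C(1+L)^{2/3}\tau .
\]
Thus $|\nabla\psi|\le C(1+L)^{2/3}\sqrt{\psi_\delta}$ everywhere. This gives $L\le C(1+L)^{2/3}$, so $L\le C$. Let $\delta\to0$.
\end{proof}

Fix an open set $Q_1$ with $Q_0\Subset Q_1\Subset Q$. The integrations by parts in the next proof are of a type familiar from thin film equations, see \cite{DGG}.

\begin{lemma}\label{energy}
$\iint_{Q_1}\fe\le C(1+mE)$.
\end{lemma}

\begin{proof}
For smooth compactly supported $\psi$,
\[
-2\iint\psi\psi_t\Delta\psi=\iint\psi_t|\nabla\psi|^2,\qquad
\iint\Delta\psi|\nabla\psi|^2=\frac23\iint\psi\big(|D^2\psi|^2-(\Delta\psi)^2\big).
\]
The second identity follows on multiplying $\frac12\Delta|\nabla\psi|^2=|D^2\psi|^2+\nabla\psi\cdot\nabla\Delta\psi$ by $\psi$. Together they give
\begin{equation}\label{id}
\iint\psi\Big(\psi_t^2+\frac13(\Delta\psi)^2+\frac23|D^2\psi|^2\Big)=\iint\big(\psi(\cL\psi)^2-|\nabla\psi|^2\cL\psi\big).
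\end{equation}
By density this holds for $\psi=\chi\phi$, where $\chi\in C_c^\infty(Q;[0,1])$ equals $1$ on $Q_1$.

Let $I$ be the left side of \eqref{id}. Since $0\le\psi\le1$,
\[
\|\nabla\psi\|_4^4=-\iint\psi\operatorname{div}(|\nabla\psi|^2\nabla\psi)\le C\|\nabla\psi\|_4^2\,I^{1/2},
\]
so $\|\nabla\psi\|_4^4\le CI$. By Lemma \ref{red}, $\cL\psi=k-\chi\mu$ with $\|k\|_2\le C$, and $|\cL\psi|\le Cm$. Lemma \ref{gl} gives $|\nabla\psi|^2\le Cm\phi$. Therefore
\[
I\le\iint\big(2\phi\mu^2+2k^2+\mu|\nabla\psi|^2+|k||\nabla\psi|^2\big)\le C(mE+1+I^{1/2}),
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{flux}
Let $\chi\in C_c^\infty(Q;[0,1])$ have support $P$, and let $|\chi_t+\Delta\chi|\le A$ with $A\ge1$. Then
\begin{align}
\iint\chi\bar r&\le\iint\chi\mu+CA\Big(|P|\iint_P\fd\Big)^{1/2},\label{f1}\\
\iint\chi\mu&\le C\iint_P\big(\phi\mu+A\fd+|\nabla\phi|^2\one_{\{\phi<b\}}\big).\label{f2}
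\end{align}
\end{lemma}

\begin{proof}
For \eqref{f1}, test the equation for $z$ with $\chi$. For \eqref{f2}, test
\[
\cL\frac{((b-\phi)^+)^2}{2b}=(1-\phi/b)^+(\mu-\gamma)-b^{-1}|\nabla\phi|^2\one_{\{\phi<b\}}
\]
with $\chi$, and use \eqref{dd} and $\mu\le(1-\phi/b)^+\mu+\phi\mu/b$.
\end{proof}

The last lemma is specific to the plane. It shows that a region where $\phi$ is small cannot grow by a large factor unless the integral of $\fe$ is of the order of the logarithm of that factor. For a cylinder $P$, we denote by $sP$ its parabolic dilation by the factor $s$ about its centre.

\begin{lemma}\label{growth}
Let $N=2$, $R=m^{-1/5}$ and $\ell=Rm^{-1/100}$, with $m$ large. Let $P$ be the product of an interval of length $R^2$ and a square of side $R$, with $4P\subset Q$. Then
\[
\iint_{2P}|\nabla\phi|^2\one_{\{\phi<b\}}\le C\Big(\frac1m+\ell^{-2}\iint_{4P}\fd\Big)\exp\Big(C_1\iint_{4P}\fe\Big),
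\]
where $C_1$ is independent of $m$, $u$ and $P$.
\end{lemma}

\begin{proof}
Choose a smooth nonincreasing function $\beta$ that is constant on $[0,b/2]$, positive at $b$, convex on $[b,\infty)$ and zero on $[3b,\infty)$. Put $B=\beta(\phi)$. Then $B^2\le C\fd$ and $B_t^2+|D^2B|^2\le C\fe$.

Cover the plane by squares $S$ of side $2\ell$ with centres $x_S\in\ell\mathbb Z^2$. Take a subordinate partition of unity $\varphi_S$ with $|\Delta\varphi_S|\le C\ell^{-2}$. At a fixed time, let $A_S,\fe_S,\fd_S$ be the integrals of $B^2,\fe,\fd$ over $S$. We claim that for almost every time, if $S\subset\Omega$,
\begin{equation}\label{loc}
\int\varphi_S(B^2)_t+\int_S|\nabla\phi|^2\one_{\{\phi<b\}}\le C\Big(A_S+\frac1m\Big)\fe_S+C\ell^{-2}\fd_S .
\end{equation}

Suppose first that $\phi\ge b$ on $S$. Then the second integral vanishes. Convexity of $\beta^2$ on $[b,\infty)$, \eqref{eq} and \eqref{dd} give $(B^2)_t\le\Delta(B^2)+C\fd+C\phi\mu$. Since $\phi\mu\le\fe/m$, this proves \eqref{loc}.

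Otherwise $\sup_SB\ge\beta(b)$. Put $X=(A_S\fe_S)^{1/2}$. Agmon's inequality
\[
\sup_SB^2\le C\|B\|_{L^2(S)}\|D^2B\|_{L^2(S)}+C\ell^{-2}\|B\|^2_{L^2(S)}
\]
gives $1\le C(X+\ell^{-2}A_S)$. By Young's inequality, $1\le C(X^2+\ell^{-2}A_S)$. By Cauchy's inequality, the left side of \eqref{loc} is at most $CX\le C(1+X^2)$. So \eqref{loc} holds again.

Now let $\chi$ be a cut-off equal to $1$ on $3P$ and supported in $\frac72P$, with $|\nabla\chi|\le C/R$ and $|\chi_t|\le C/R^2$. Put
\[
\omega_S(t)=\chi(t,x_S)^{100},\qquad A(t)=\sum_S\omega_S(t)\int\varphi_SB^2 .
\]
If $S$ meets $S'$, then $\omega_S\le C\omega_{S'}+C(\ell/R)^{100}=C(\omega_{S'}+1/m)$. Hence $\omega_SA_S\le C(A+1/m)$. Multiply \eqref{loc} by $\omega_S$ and sum. Since $|\omega_S'|\le C\ell^{-2}$, we obtain
\[
A'+\int_\Omega|\nabla\phi|^2\one_{2P\cap\{\phi<b\}}\le C\Big(A+\frac1m\Big)\int_\Omega\fe\one_{4P}+C\ell^{-2}\int_\Omega\fd\one_{4P}.
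\]
As $A(0)=0$, Gronwall's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $E+D\le\delta\eps_N(m)$ with $\delta\le1$. We obtain a contradiction when $\delta$ is a small constant and $m$ is large. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $u$. Fix a nonzero $\chi_0\in C_c^\infty(Q_0;[0,1])$. By \eqref{f1},
\begin{equation}\label{mass}
\iint\chi_0\mu\ge c .
\end{equation}

\emph{The case $N=3$.} By \eqref{mass}, \eqref{f2}, \eqref{dd}, Cauchy's inequality and Lemma \ref{energy},
\[
c\le C(E+D)+CD^{1/2}(1+mE)^{1/2}\le C\delta+o(1),
\]
which is the desired contradiction.

\emph{The case $N=2$.} Tile space-time by cylinders as in Lemma \ref{growth}. Let $P_i$ be those that meet $Q_0$, let $(t_i,x_i)$ be their centres, and put $M_i=\iint_{P_i}\mu$. There are at most $CR^{-4}$ of them, and the cylinders $4P_i\subset Q_1$ have bounded overlap. Call $P_i$ \emph{active} if $C_1\iint_{4P_i}\fe>\frac1{100}\log m$.

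Apply \eqref{f2} with cut-offs between $P_i$ and $2P_i$, and then Lemma \ref{growth}. The sum of $M_i$ over the inactive cylinders is at most
\[
C(E+R^{-2}D)+C(R^{-4}m^{-1}+\ell^{-2}D)\,m^{1/100}\le Cm^{-7/100}\log m=o(1).
\]
By \eqref{mass}, the active cylinders carry mass at least $c$. By Lemma \ref{energy}, their number is at most $C(1+mE)/\log m$. Cauchy's inequality gives
\begin{equation}\label{sq}
\sum_iM_i^2\ge\frac{c\log m}{1+mE}.
\end{equation}

Let $\tau=m^{-1/4}$ and $Y(t)=\int_{t-\tau}^te^{(t-s)\Delta}\mu(s)\,ds$, with all functions extended by zero to negative times. By \eqref{eq},
\[
Y(t)=z(t)-e^{\tau\Delta}z(t-\tau)+\int_{t-\tau}^te^{(t-s)\Delta}(\bar r-\eta)\,ds,
\]
so $\|Y\|_2^2\le C(D+\tau^2)$. Define $Y_i\ge0$ in the same way as $Y$, with $\mu\one_{P_i}$ in place of $\mu$. Then $Y^2\ge\sum Y_i^2$. By \eqref{gauss},
\[
Y_i(t,x)\ge\frac{cM_i}{t-t_i}\qquad\text{if }4R^2\le t-t_i\le\tau/2\text{ and }|x-x_i|^2\le t-t_i .
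\]
Since $\tau/R^2=m^{3/20}$, we get $\|Y_i\|_2^2\ge cM_i^2\log m$. Together with \eqref{sq}, this yields
\[
c\log^2m\le(1+mE)(D+m^{-1/2})\le(\delta^2+o(1))\log^2m,
\]
a contradiction.

\emph{The case $N=1$.} Put $R=m^{-1/14}$, so that $\eps_1(m)=R^4$ and $m^{-1/2}=R^7$. The set $Q_0$ contains at least $cR^{-3}$ disjoint translates of $P=(0,4R^2)\times(-4R,4R)$. Since $\|\mu\|_1\le C$, one of them, which we identify with $P$, satisfies
\begin{equation}\label{pick}
\iint_P(\phi\mu+\fd)\le C\delta R^7,\qquad\iint_P\mu\le CR^3 .
\end{equation}
We first find a subrectangle on whose parabolic boundary $z\le b$.

Let $\chi$ be a cut-off at scale $R$ that vanishes near the parabolic boundary of $P$ and equals $1$ for $t\ge R^2$, $|x|\le3R$. Apply Duhamel's formula to
\[
\cL(\chi z)=\chi(\mu-\bar r+\eta)+z(\chi_t+\chi_{xx})-2(z\chi_x)_x .
\]
On $P'=[2R^2,4R^2]\times[-2R,2R]$ the last two terms contribute at most $CR^{-3}\iint_P|z|\le CR^2$. By \eqref{short}, $\Gamma*(|\eta|\one_P)\le CR$ on $P$. Choose $\tau=c/m$ so that $\tau\mu\le b/2$, and put $Y=(\Gamma\one_{\{t>\tau\}})*(\mu\one_P)$. Then
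\[
z\le b/2+Y+o(1)\quad\text{on }P'.
\]
The bound $\Gamma(t,x)\le C\min\{t^{-1/2},|x|^{-1}\}$ and \eqref{pick} give
\[
\int_{-2R}^{2R}\sup_tY\,dx\le CR^3\log m,\qquad\int_0^{4R^2}\sup_xY\,dt\le CR^4 .
\]
So there are $x_-\in(-2R,-R)$, $x_+\in(R,2R)$ and $t_-\in(2R^2,3R^2)$ such that $Y\le CR^2\log m$ on the parabolic boundary of $P''=(t_-,4R^2)\times(x_-,x_+)$. There $z\le b$.

Next let $Z=\Gamma*\big((\mu\one_{\{\phi\ge b\}}+|\eta|)\one_P\big)$. Splitting the kernel at time $\tau$ and using \eqref{pick}, we obtain on $P$
\[
0\le Z\le b/2+C\tau^{-1/2}\delta R^7+o(1)\le b/2+C\delta+o(1)\le b .
\]
Up to the first time at which $z$ reaches $3b$ in $P''$, we have $\phi\ge b$ and hence $\cL(z-Z)\le0$. The maximum principle gives $z\le2b$ up to that time, so there is no such time. Thus $\phi\ge b$ on $P''$, and $\iint_{P''}\mu\le C\delta R^7$ by \eqref{pick}.

Finally, apply \eqref{f1} with a cut-off at scale $R$ supported in $P''$. It gives
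\[
cR^3\le C\delta R^7+CR^{-2}(R^3\cdot\delta R^7)^{1/2}\le C\delta^{1/2}R^3,
\]
which is false for small $\delta$.
\end{proof}

\section{Construction of nearly optimal controls}

\begin{theorem}\label{upper}
Assume \textup{(H)} and fix a reference trajectory. For all large $m$ there is a solution with $u\le m$, $u=0$ for $t>T_1$, $F(y)u=\mu$, and $E+D\le C\eps_N(m)$.
\end{theorem}

\begin{proof}
Put $\rho=m^{-3/14}$ if $N=1$ and $\rho=m^{-1/4}$ if $N=2,3$. Choose $R$ such that $R^{N+2}\asymp\rho^N$ and $T_1/R^2$ is an integer. Then $\rho/R\to0$ and $\rho^2+R^4\le C\eps_N(m)$.

Let $S_j$ be the cubes of a grid of side $R$ that lie in $\Omega$, and let $x_j$ be their centres. Assign each remaining point of $\Omega$ to a nearest centre. This gives a partition of $\Omega$ into sets $\Omega_j$ with $S_j\subset\Omega_j\subset B(x_j,CR)$. We have $\Omega_j=S_j$ unless $x_j$ is within $CR$ of $\partial\Omega$. For $t_k=kR^2<T_1$ put
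\[
Q_{kj}=(t_k,t_{k+1})\times\Omega_j,\qquad M_{kj}=\iint_{Q_{kj}}\bar r\le C\rho^N .
\]
There are at most $C\rho^{-N}$ cells $Q_{kj}$. We call $M_{kj}$ the quota of the cell.

Let $u=m$ on the \emph{bursts}
\[
\Pi_{kj}=\{(t,x):|x-x_j|^2<t-t_k<\tau_{kj}\}
\]
and $u=0$ elsewhere. A burst is switched off as soon as the integral of $\mu$ over it reaches $M_{kj}$, and at the latest when its duration reaches $\Lambda\rho^2$. By the causality in Lemma \ref{wp}, this rule defines the durations $\tau_{kj}$ in finitely many steps. The constant $\Lambda\ge1$ will be fixed in Step 4. Until then we indicate dependence on it by a subscript, and $m$ is large in terms of $\Lambda$. We have $\mu=\sum\mu_{kj}$, where $\mu_{kj}=\mu\one_{\Pi_{kj}}$.

\emph{Step 1: the state in a burst.} We show that
\begin{equation}\label{bar}
\phi\le\frac C{m(t-t_k)}\quad\text{on }\Pi_{kj}.
\end{equation}
Move $(t_k,x_j)$ to the origin and let $\delta=120/(c_0m)$. Define
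\[
\beta(s)=\begin{cases}\delta+((s+2\delta)^+)^2/(4\delta),&s\le0,\\ 2\delta+s,&s\ge0,\end{cases}
\qquad\omega=\frac{\beta(|x|^2-t)}t,\qquad\Phi=2(1-e^{-3\omega}).
\]
Then $\beta\in C^{1,1}$, and
\[
\cL\Phi=\frac{6e^{-3\omega}}t\Big(\frac{12|x|^2}t(\beta')^2-\omega-(2N+1)\beta'-4|x|^2\beta''\Big).
\]
Consider the set where $0<t<\tau_{kj}$ and $\phi>\Phi$. There $e^{-3\omega}>1/2$, so $\omega<1$, $t>\delta$ and $|x|^2<2t$. Also $\cL\phi=\gamma-Fu$ there, by \eqref{mu}. Recall that $|\gamma|\le Cm^{1/4}$ and $t\le\Lambda m^{-3/7}$. On this set we therefore have
\begin{align*}
\cL\Phi&\ge12/t\ge\gamma\ge\cL\phi&&\text{if }|x|^2>t,\\
\cL\Phi&\ge-60/\delta\ge\gamma-c_0m\ge\cL\phi&&\text{if }|x|^2<t.
\end{align*}
Testing with $(\phi-\Phi)^+$ gives $\phi\le\Phi$. On the burst $\Phi\le6\omega\le12\delta/t$, which proves \eqref{bar}.

\emph{Step 2: the waste.} Let $\tau\le2\Lambda\rho^2$. Evaluate $\cG\mu\le C$ at $(t_k+2\tau,x_j)$ and use \eqref{gauss}. This shows that the integral of $\mu_{kj}$ over $\{t-t_k<\tau\}$ is at most $C\tau^{N/2}$. By \eqref{bar} and $\phi\le1$,
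\[
\iint\phi\mu_{kj}\le Cm^{-N/2}+\frac Cm\sum_\tau\tau^{N/2-1},
\]
where $\tau$ runs over the numbers $2^i/m\le2\Lambda\rho^2$, $i\ge0$. For $N=1,2,3$, the right side is at most $C_\Lambda$ times $m^{-1/2}$, $m^{-1}\log m$, $m^{-1}\rho$. Summing over the cells gives $E\le C_\Lambda\eps_N(m)$.

\emph{Step 3: the fluctuation.} Let $t^*$ be one of the $t_k$ or $T$. Suppose that all bursts starting before $t^*$ deliver their quotas. We prove that
\begin{equation}\label{Dest}
D(t^*)\le C_\Lambda\eps_N(m).
\end{equation}
We have $z=\cG(\mu-\bar r)+\cG\eta$ and $\|\cG\eta(t)\|^2_{L^2(\Omega)}\le CD(t)$. By Gronwall's lemma, it suffices to estimate $\cG(\mu-\bar r)$ in $L^2(Q(t^*))$. By duality and maximal regularity, it is enough to show that
\begin{equation}\label{dual}
\Big|\iint_{Q(t^*)}(\mu-\bar r)\psi\Big|\le C_\Lambda\eps_N(m)^{1/2}\qquad\text{whenever }\|\psi\|_{W_2(t^*)}\le1 .
\end{equation}

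Extend $\psi$ in $x$ to $\mathbb R^N$ by a bounded linear extension operator. Put $Q^*_{kj}=(t_k,t_{k+1})\times B(x_j,CR)\supset Q_{kj}$, and let $n_{kj}$ be the norm of $(\psi_t,D^2\psi)$ in $L^2(Q^*_{kj})$. By bounded overlap, $\sum n_{kj}\le C\rho^{-N/2}$. Let $\pi_{kj}$ be the affine function of $x$ for which $\psi-\pi_{kj}$ and its gradient have mean zero on $Q^*_{kj}$. The parabolic Poincar\'e inequality states that
\begin{equation}\label{poin}
\|\psi-\pi_{kj}\|_{L^2(Q^*_{kj})}+R\|\nabla(\psi-\pi_{kj})\|_{L^2(Q^*_{kj})}\le CR^2n_{kj}.
\end{equation}
In each cell we write
\[
(\mu-\bar r)\psi=-\bar r(\psi-\pi_{kj})+(\mu_{kj}-\bar r)\pi_{kj}+\mu_{kj}(\psi-\pi_{kj}).
\]
By \eqref{poin}, the first terms contribute at most $CR^2$ in total.

For the second terms, $\mu_{kj}-\bar r$ has integral zero over $Q_{kj}$. If $\Omega_j=S_j$, its first moment about $x_j$ is at most $C_\Lambda(\rho+R^2)R^{N+2}$, by the symmetry of the cube and the Lipschitz continuity of $\bar r$. For the other cells the moment is at most $CR^{N+3}$. Furthermore $R^{N+2}|\nabla\pi_{kj}|\le C\iint_{Q^*_{kj}}|\nabla\psi|$. By the trace theorem, the integral of $|\nabla\psi|$ over the layer of width $CR$ around $(0,t^*)\times\partial\Omega$ is at most $CR$. So the second terms contribute at most $C_\Lambda(\rho+R^2)$.

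For the third terms, take a cut-off $\chi$ at scale $R$ on $[t_k,t_{k+1}]\times S_j$ that equals $1$ on $\Pi_{kj}$ and vanishes near $t=t_{k+1}$ and near $\partial S_j$. Integration by parts and \eqref{poin} give
\[
\Big|\iint\mu_{kj}(\psi-\pi_{kj})\Big|=\Big|\iint_{Q_{kj}}\cG\mu_{kj}\,(\partial_t+\Delta)\big(\chi(\psi-\pi_{kj})\big)\Big|\le Cn_{kj}\|\cG\mu_{kj}\|_{L^2(Q_{kj})}.
\]
Let $\varrho$ denote the parabolic distance to $(t_k,x_j)$. By $\cG\mu_{kj}\le\cG\mu\le C$ and \eqref{gauss}, we have $\cG\mu_{kj}\le C_\Lambda\min\{1,(\rho/\varrho)^N\}$. Hence
\[
\rho^{-N}\|\cG\mu_{kj}\|^2_{L^2(Q_{kj})}\le C_\Lambda\Big(\rho^2+\rho^N\int_\rho^{CR}\varrho^{1-N}d\varrho\Big)\le C_\Lambda\eps_N(m).
\]
Summation proves \eqref{dual}, and thus \eqref{Dest}.

\emph{Step 4: all quotas are delivered.} We argue by induction, assuming this for the bursts that start before $t_k$. We first show that $z(t_k)\le b$.

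Extend $z,\mu,\eta$ by zero to negative times and fix a small $\tau_0>0$. There is $\tau\in(\tau_0,2\tau_0)$ with $\|z(t_k-\tau)\|^2_{L^2(\Omega)}\le D(t_k)/\tau_0$. By \eqref{Dest}, $e^{\tau\Delta}z(t_k-\tau)=o(1)$ uniformly. Every earlier burst has mass at most $CR^{N+2}$ and ends before $t_k-R^2/2$. By \eqref{gauss}, the bursts of any one period therefore contribute at most $CR^2$ to $\cG\mu(t_k)$. Duhamel's formula on $(t_k-\tau,t_k)$ and \eqref{short} now give
\[
z(t_k)\le o(1)+C\tau_0^{1/2}+C(\tau_0+R^2)\le b,
\]
if $\tau_0$ is small and $m$ is large. Thus $\phi(t_k)\ge3b$.

Suppose that $\tau_{kj}=\Lambda\rho^2$ for some $j$. Put $t=t_k+\Lambda\rho^2$ and $B=B(x_j,\sqrt\Lambda\rho)$. By \eqref{bar}, $\phi(t)=o(1)$ on $B$. On the other hand, \eqref{eq} and \eqref{short} give
\[
\phi(t)\ge3b-o(1)-\sum_i\cG\mu_{ki}(t).
\]
By \eqref{gauss}, the terms with $i\ne j$ add up to at most $C(\rho/R)^N=o(1)$ on $B$. So $\cG\mu_{kj}(t)\ge b$ on $B$, and $b|B|\le M_{kj}\le C\rho^N$. This means $\Lambda^{N/2}\le C$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that this fails. Then every burst is switched off because it has delivered its quota, and \eqref{Dest} holds with $t^*=T$.

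\emph{Step 5: removal of the absorbed control.} Replace $u$ by $\mu/F(y)\in[0,u]$. By \eqref{mu}, the same state $y$ still satisfies \eqref{s1}. The quantities $\mu$, $E$ and $D$ are unchanged.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
For every solution,
\begin{equation}\label{split}
J(y,u)-\cJ(y)=\iint_Q\big(u-\theta pr\one_{\{\sigma>f_*\}}\big).
\end{equation}
We have $u\ge\mu/F$, and $r\one_{\{\sigma>f_*\}}\le\mu$ by \eqref{mu}. Hypotheses (H1) and (H2) give $1/F-p\asymp\phi$. Together with (q2) and Lemma \ref{red}(a), this yields
\begin{equation}\label{coer}
J(y,u)-\cJ(\bar y)\ge c(E+D).
\end{equation}

Now take the solution of Theorem \ref{upper}. It satisfies $u=\mu/F$ and $\theta\mu=\mu$. Moreover $\mu-r\one_{\{\sigma>f_*\}}\le|r|\one_{\mathcal C}$. Hence \eqref{split}, (q2) and Lemma \ref{red}(a) give
\[
J(y,u)-\cJ(\bar y)\le C(E+D)\le C\eps_N(m).
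\]
With \eqref{coer}, Theorem \ref{lower} and Lemma \ref{wp}, we obtain $V_m-\cJ(\bar y)\asymp\eps_N(m)$ for large $m$. Since $V_m$ is finite and nonincreasing, this extends to all $m\ge2$.

The set $U_\infty$ contains $\{0,m\}$ for arbitrarily large $m$. In view of \eqref{coer}, both $(P_\infty)$ and $(RP_\infty)$ therefore have infimum $\cJ(\bar y)$. An optimal solution would have $E=D=0$. But $D=0$ forces $y=\bar y$ and $\mu=\bar r$, and then $E=\iint\bar\phi\bar r>0$. The last assertion of the theorem follows by inverting $\eps_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{costs}]
Take the state generated by $u=\one_{\{t<T/2\}}$. Its parabolic Lipschitz constant is bounded independently of $T\le1$. By (H3) it stays strictly between the thresholds if $T$ is small. It is then a reference trajectory, with $\bar r=F(\bar y)u$ and $T_1=T/2$.

Now let $\bar y$ be any reference trajectory. Choose a smooth $\theta:[0,T]\to[0,1]$ with $\theta=1$ on $[0,T_1]$ and $\theta(T)=0$. For a solution $(y,u)$, write $\delta f=f-\bar f$ and $S=\|\delta\sigma\|_2^2$. By Lemma \ref{red}(a), omitting the characteristic function from $\cJ$ changes it by $O(S)$. Since $\delta r=\cL\delta\sigma-(\delta\lambda)_t$, integration by parts gives
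\[
\iint_Q\theta(pr-\bar p\bar r)=\iint_Q\Big(\theta\bar r\,\delta p-\delta\sigma\,(\partial_t+\Delta)(\theta p)+\delta\lambda\,(\theta p)_t\Big).
\]
By \eqref{comp}, we may replace $p$ by $\bar p$ in the last two terms with an error $O(S)$. Put $\xi=(\delta v,\delta w)$. By Taylor's formula, the right side equals
\[
\iint_Q(a_0\,\delta\sigma+a_1\cdot\xi)+O(S),
\]
where $a_0,a_1$ are bounded and do not depend on $(y,u)$.

By \eqref{s2}, $\xi_t-\kappa^{-1}\Delta\xi=A\xi+a_2\,\delta\sigma+O(|\delta y|^2)$, where the matrix $A$ and the vector $a_2$ consist of derivatives of $(h,g)$ along $\bar y$. Let $\Psi$ be the bounded solution of the Neumann problem
\[
-\Psi_t-\kappa^{-1}\Delta\Psi=A^\top\Psi+a_1,\qquad\Psi(T)=0 .
\]
Then $\iint a_1\cdot\xi=\iint(\Psi\cdot a_2)\,\delta\sigma+O(S)$. Put $a=a_0+\Psi\cdot a_2$. For the cost in the theorem, $q_0-\bar q_0=K(\delta\sigma)^2-a\,\delta\sigma$. Therefore
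\[
\cJ(y)-\cJ(\bar y)=KS+O(S),
\]
with a constant in $O(S)$ independent of $K$. So (q2) holds for all large $K$, and (q1) is clear.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} T. Aiki, E. Minchev, A prey-predator model with hysteresis effect, \emph{SIAM J. Math. Anal.} 36 (2005), 2020--2032.

\bibitem{BCS} A. Bressan, G. M. Coclite, W. Shen, A multidimensional optimal-harvesting problem with measure-valued solutions, \emph{SIAM J. Control Optim.} 51 (2013), 1186--1202.

\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, Boston, 1997, 45--93.

\bibitem{CG} G. M. Coclite, M. Garavello, A time-dependent optimal harvesting problem with measure-valued solutions, \emph{SIAM J. Control Optim.} 55 (2017), 913--935.

\bibitem{DGG} R. Dal Passo, H. Garcke, G. Gr\"un, On a fourth-order degenerate parabolic equation: global entropy estimates, existence, and qualitative behavior of solutions, \emph{SIAM J. Math. Anal.} 29 (1998), 321--342.

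\bibitem{Gl} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963), 203--210.

\bibitem{GS} P. Gyrya, L. Saloff-Coste, \emph{Neumann and Dirichlet Heat Kernels in Inner Uniform Domains}, Ast\'erisque 336, 2011.

\bibitem{KM} R. V. Kohn, S. M\"uller, Surface energy and microstructure in coherent phase transitions, \emph{Comm. Pure Appl. Math.} 47 (1994), 405--435.

\bibitem{KKZ} S. Kr\"omer, M. Kru\v z\'ik, E. Zappale, Relaxation of functionals with linear growth: interactions of emerging measures and free discontinuities, arXiv:2107.12687.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, Providence, 1968.

\bibitem{Maz} I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796.

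\bibitem{TA1} S. A. Timoshin, T. Aiki, Control of biological models with hysteresis, \emph{Systems Control Lett.} 128 (2019), 41--45.

\bibitem{TA2} S. A. Timoshin, T. Aiki, Relaxation in population dynamics models with hysteresis, arXiv:2004.12334.

\bibitem{TC} S. A. Timoshin, B. Chen, Optimal control of a population dynamics model with hysteresis, arXiv preprint, April 2021.

\bibitem{Vis} A. Visintin, \emph{Differential Models of Hysteresis}, Springer, Berlin, 1994.

\end{thebibliography}

\end{document}
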